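# Exponential Sample and Memory Lower Bounds for Learning Descriptive ε-Free Single-Occurrence Regular Expressions with Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to infer an XML content model is to learn a single-occurrence regular expression (SORE) and then refine it with counters. Wang and Chen gave a two-pass algorithm of this kind for a restricted class with counting (RCsores), and stated that its result is always inclusion-minimal (*descriptive*). We show that no refinement algorithm with comparable memory has this property. We construct a finite language over $n$ letters, with words shorter than $2n$, such that an ε-free RCsore that is descriptive of a subsample accepts the whole language only if the subsample has $2^{\Omega(n)}$ words. For this language, being ε-free is the same as staying inside the descriptive SORE. Consequently, every learner of descriptive ε-free RCsores can be forced to make $2^{\Omega(n)}$ mistakes, and needs $2^{\Omega(n)}/p$ bits of memory with $p$ passes. The bounds use no complexity assumption, and they persist if minimality is relaxed by an exponential factor. The bound on examples is tight, up to the constant in the exponent, for ε-free samples containing all words of length one and two. For arbitrary finite samples, $n^{O(n)}$ examples suffice, whatever the word lengths.

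**Keywords:** Schema inference · Regular expressions · Counting · Descriptive generalization · Lower bounds

## 1 Introduction

Inferring a schema from XML documents requires learning deterministic regular expressions from positive examples. The whole class cannot be learned from such data [4], so practical algorithms use subclasses, most often SOREs [5]. The data need not come from a language in the chosen subclass. Descriptive generalization [8] handles this by asking for an expression whose language is minimal among those containing the data.

For SOREs this goal is cheap. Freydenberger and Kötzing [7] compute a descriptive SORE from the single-occurrence automaton (SOA) of the sample, which has $O(n^2)$ edges over $n$ letters. Hence $O(n^2)$ well-chosen examples give the same result as the entire sample. Their learner rejects a new example at most $O(n^2)$ times, and it needs one pass with $O(n^2)$ bits.

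XML Schema also has counters, and both [5] and [7] suggest adding them to a learnt SORE. Wang and Chen introduced three classes with counting: ECsores [14], cSOREs [15] and RCsores [16]. Their algorithm *InfRCsore* [16] learns a SORE in a first pass, and records minimum and maximum numbers of repetitions in a second. It aims at good generalization from small samples and efficient processing of large ones. Theorem 3 of [16] states that its result is RCsore-descriptive. That statement already fails over three letters (Example 1). We therefore ask whether a better algorithm could refine the SORE descriptively while keeping these two advantages. In the worst case it can keep neither.

Related hardness results concern running time. Inclusion of deterministic expressions with counting is NP-hard [11], minimizing the number of short words accepted by a DFA that fits positive examples is NP-hard [6], and PAC learning of general regular expressions is hard under computational assumptions [3]. Our bounds hold for learners with unlimited time. We know of no earlier superpolynomial lower bound on the examples or memory needed for descriptive single-occurrence expressions with counting.

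Our contributions are the following.

- We construct a finite language $T$ containing $2^{\Omega(n)}$ disjoint blocks of words. After any one block is deleted, *every* ε-free ECsore that accepts $T$ is exponentially far from descriptive (Theorem 1).
- We deduce exponential lower bounds on examples, mistakes and multi-pass memory for learners with ε-free output (Theorem 2). On the samples we use, every algorithm that refines a descriptive SORE has such output.
- We give upper bounds. For ε-free samples that contain all words of length one and two, fewer than $2^n+n$ examples suffice (Theorem 3). For arbitrary finite samples, $n^{O(n)}$ suffice (Theorem 4).

The use of disjoint blocks follows the idea of block sensitivity [12], and the adversary is in the spirit of Angluin [2]. Reducing set disjointness to a streaming problem is a standard method [1]. The new ingredient is a sample that defeats all expressions at once. This is needed because a learner may return any one of several incomparable descriptive expressions.

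Section 2 fixes the terminology. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 discusses what remains open.

## 2 Preliminaries

### 2.1 Regular Expression with Counting

Let $\Sigma$ be an alphabet of $n\ge2$ letters. Expressions are built from letters by disjunction, concatenation, the option $r?$, and counters $r^{[l,u]}$ with $1\le l\le u\le\infty$, $l$ finite and $u\ge2$. The language $\mathcal L(r^{[l,u]})$ is the union of the $\mathcal L(r)^j$ with $l\le j\le u$. The empty word ε enters only through the option.

We write $r^+$ for $r^{[1,\infty]}$ and read $r^{[1,1]}$ as $r$. Inside an expression, a set of letters stands for their disjunction. An expression *accepts* a set $S$ if $S\subseteq\mathcal L(r)$. It is *ε-free* if $\varepsilon\notin\mathcal L(r)$.

### 2.2 SORE, ECsore and RCsore

**Definition 1 ([5,14,16]).** A *SORE* is a standard regular expression in which no letter occurs twice. An *ECsore* is an expression with counting in which no letter occurs twice, no counter is applied directly to a counter or an option, and no option is applied directly to an option. An *RCsore* is an ECsore with no subexpression $(r_1r_2r_3)^{[l,u]}$ such that $r_1$ and $r_3$ accept ε and $r_2$ is $e^{[l',u']}$ or $e?$ for an ε-free $e$.

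Call an ECsore *plain* if it uses only letters, disjunctions and counters with lower bound 1. A plain expression has no concatenation, so it is an ε-free RCsore. If it has at least two letters, then by flattening its top disjunction we can write it as

$$(r_1|\cdots|r_t)^{[1,q]},\qquad t\ge2,\quad 1\le q\le\infty, \tag{1}$$

where each $r_j$ is a letter or has an outermost counter with upper bound at least 2.

**Lemma 1.** *An ε-free ECsore $r$ over $\Sigma$ that accepts all one-letter words is plain.*

*Proof.* Let $f$ be a subexpression and $a$ a letter of $f$. In a derivation of the word $a$ from $r$, one use of $f$ produces $a$ and everything else produces ε. Hence $a\in\mathcal L(f)$. Also $\varepsilon\notin\mathcal L(f)$, since otherwise that use could produce ε and $r$ would accept ε. Thus every subexpression is ε-free and accepts a word of length one. This excludes options, concatenations and lower bounds above 1. ∎

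### 2.3 Descriptivity and Telling Sets

A *sample* is a finite non-empty set of words.

**Definition 2 ([7,8]).** Let $\mathcal D$ be a class of expressions. An expression $r\in\mathcal D$ is *$\mathcal D$-descriptive* of $S$ if it accepts $S$ and no $r'\in\mathcal D$ satisfies $S\subseteq\mathcal L(r')\subsetneq\mathcal L(r)$.

Adapting a notion from [8], we call $S\subseteq T$ a *telling set* of $T$ for $\mathcal D$ if some expression is $\mathcal D$-descriptive of both $S$ and $T$. Equivalently, some $\mathcal D$-descriptive expression of $S$ accepts $T$. This is a weak demand, since both the examples and the expression may be chosen with knowledge of $T$.

Our lower bounds tolerate the following relaxation.

**Definition 3.** Let $\lambda>1$. An ECsore $r$ is *$\lambda$-descriptive* of $S$ if it accepts $S$ and there is no RCsore $r'$ with a finite language such that $S\subseteq\mathcal L(r')\subseteq\mathcal L(r)$ and $|\mathcal L(r)|\ge\lambda|\mathcal L(r')|$.

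If such an $r'$ were the true schema, the precision of $r$, as measured in [16], would be at most $1/\lambda$. Both RCsore-descriptive and ECsore-descriptive expressions are $\lambda$-descriptive for every $\lambda>1$.

### 2.4 Learners

A sample $S$ is *full* if $\Sigma\cup\Sigma^2\subseteq S\subseteq\Sigma^+$. Membership of a non-empty word in a SORE language depends only on its first letter, last letter and two-letter factors [5]. So every descriptive SORE of a full sample defines $\Sigma^+$, and an expression stays inside this SORE exactly when it is ε-free.

**Definition 4.** A *$\lambda$-refiner* is a learner that returns an ε-free $\lambda$-descriptive ECsore on every full sample.

Any algorithm that refines a descriptive SORE to a descriptive RCsore or ECsore is a $\lambda$-refiner for all $\lambda>1$. It may change the syntax of the SORE freely.

A learner that receives words one at a time makes a *mistake* when its current expression rejects the next word. A *$p$-pass learner with $b$ bits* reads a list of the sample words, possibly with repetitions, $p$ times, and keeps at most $b$ bits between consecutive words. Its computation is otherwise unrestricted.

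*Example 1.* Let $g=((a|b)^{[1,2]}|c)^{[1,2]}$. The sample $S=\mathcal L(g)$ is full, and every descriptive RCsore of $S$ defines exactly $S$. The first step of *InfRCsore* gives the normal form $(a^+|b^+|c^+)^+$, and the remaining steps assign bounds to its four iteration operators. The result accepts $a$, $c$ and $abab$, so its outer counter is $[1,q]$ with $q\ge4$. It therefore accepts $acac\notin S$ and is not descriptive.

## 3 Lower Bounds for RCsores

The proof has four steps. (1) We build a sample $T$ from fifteen levels with gradually increasing word lengths. (2) We show that every ε-free ECsore accepting $T$ contains one of fifteen fixed languages. (3) We show that each of these can be shrunk in exponentially many ways, where the $i$-th way loses from $T$ only words of a block $B_i$. (4) We derive the bounds from the disjointness of the blocks.

Throughout this section, $s\ge64$ is an integer and

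$$n=30s+1,\qquad M=\lfloor2^{s/32}\rfloor,\qquad\lambda=2^{s/2},\qquad\ell_k=2sk.$$

We have not optimized the constants.

### 3.1 Constructing the Sample

Two subsets of $\{1,\dots,2s\}$ divide it into four *quadrants*, according to membership in each of them.

**Lemma 2.** *There are $A_1,\dots,A_M\subseteq\{1,\dots,2s\}$ such that, for $i\ne j$, each quadrant of $A_i$ and $A_j$ has at most $3s/4$ elements. In particular, $s/2\le|A_i|\le3s/2$.*

*Proof.* Choose the sets independently and uniformly. The size of a quadrant is a sum of $2s$ independent indicators and has mean $s/2$. By Hoeffding's inequality [9], it exceeds $3s/4$ with probability at most $\exp(-2(s/4)^2/(2s))=e^{-s/16}$. There are fewer than $2M^2$ quadrants, and $2M^2e^{-s/16}\le2(2/e)^{s/16}<1$. For the last claim, $M\ge2$, so $A_i$ and its complement are each a union of two quadrants. ∎

The *levels* are $k=16,\dots,30$. Level $k$ has the alphabet

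$$\Gamma_k=\{h\}\cup\{a_{k,1},\dots,a_{k,2s}\}.$$

Different levels share only $h$. Their union $\Sigma$ has $n$ letters. A *star* of level $k$ is a word

$$xy_1\,xy_2\cdots xy_s,$$

where $x\in\Gamma_k$, and $y_1,\dots,y_s\in\Gamma_k\setminus\{h,x\}$ have strictly increasing indices. Let $W_k$ be the set of concatenations of exactly $k$ stars of level $k$. Its words have length $\ell_k$. Define

$$T=\Sigma\cup\Sigma^2\cup W_{16}\cup\dots\cup W_{30}.$$

This sample is full, and its words have length at most $60s<2n$. It is the language of a DFA with $O(n^3)$ states. Apart from the states for the first two letters, the DFA stores the level, the number of completed stars, the current $x$, the last $y_j$ and the position in the star.

**Lemma 3.** *For every partition of $\Gamma_k$ into two non-empty parts, $W_k$ contains a word in which adjacent letters always lie in different parts.*

*Proof.* One part contains at least $s$ letters other than $h$. Take $y_1,\dots,y_s$ from this part and $x$ from the other, and repeat the resulting star $k$ times. ∎

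Put $A_{k,i}=\{a_{k,j}\mid j\in A_i\}$. A word of $W_k$ consists of $ks$ consecutive non-overlapping pairs $xy$. Call such a pair *$i$-matched* if both of its letters, or neither, belong to $A_{k,i}$. The *block* $B_i$ consists of the words of $W_{16}\cup\dots\cup W_{30}$ with fewer than $2s$ $i$-matched pairs.

**Lemma 4.** *The blocks $B_1,\dots,B_M$ are pairwise disjoint.*

*Proof.* Suppose that $w\in W_k$ lies in $B_i\cap B_j$ with $i\ne j$. Fewer than $4s$ of its pairs are $i$-matched or $j$-matched. So one of its $k$ stars has fewer than $4s/k\le s/4$ such pairs. In this star, more than $3s/4$ distinct letters $y$ are separated from $x$ both by $A_{k,i}$ and by $A_{k,j}$. Their indices lie in a single quadrant of $A_i$ and $A_j$, contradicting Lemma 2. ∎

### 3.2 Classifying the Expressions That Accept the Sample

For $15\le k\le29$, let

$$U_k=\Gamma_{k+1}\cup\dots\cup\Gamma_{30},\qquad O_k=\Sigma\setminus U_k,\qquad e_k=\big(U_k^{[1,2]}\,\big|\,O_k\big)^{[1,\ell_k]}.$$

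The empty alternative $O_{15}$ is omitted. Since $U_{15}=\Sigma$ and $2\ell_{15}=\ell_{30}$, we have

$$\mathcal L(e_{15})=\mathcal L\big(\Sigma^{[1,\ell_{30}]}\big). \tag{2}$$

This identity is the reason for letting the lengths span a factor of two. It allows an expression with a single counter to be treated as if it had an inner one.

**Lemma 5.** *If an ε-free ECsore $r$ over $\Sigma$ accepts $T$, then $\mathcal L(e_k)\subseteq\mathcal L(r)$ for some $k\in\{15,\dots,29\}$.*

*Proof.* By Lemma 1, $r$ has the form (1). The alphabets of $r_1,\dots,r_t$ partition $\Sigma$. Assume that $h$ lies in the alphabet $C$ of $r_1$. Since $C\ne\Sigma$, there is a largest level $k$ with $\Gamma_k\not\subseteq C$.

Apply Lemma 3 to $\Gamma_k\cap C$ and $\Gamma_k\setminus C$. No two adjacent letters of the resulting word come from the same $r_j$. Each iteration of the outer counter therefore produces one letter of it, and so $q\ge\ell_k$.

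If $k=30$, then $r$ accepts every non-empty word of length at most $\ell_{30}$, and (2) applies.

If $k<30$, then $U_k\subseteq C$ by the choice of $k$. So $r_1$ is not a letter, and it has an outermost counter with upper bound at least 2. It accepts all words of length one or two over $U_k$. Every letter of $O_k$ is accepted by some $r_j$. Together with $q\ge\ell_k$, this gives $\mathcal L(e_k)\subseteq\mathcal L(r)$. ∎

### 3.3 Splitting the Inner Counter

For $15\le k\le29$ and $1\le i\le M$, define the plain expression

$$e_{k,i}=\big(A^{[1,2]}\,\big|\,(U_k\setminus A)^{[1,2]}\,\big|\,O_k\big)^{[1,\ell_k]},\qquad\text{where }A=A_{k+1,i}.$$

Call a word a *piece* if it is a single letter, two letters of $A$, or two letters of $U_k\setminus A$. Then $e_{k,i}$ accepts exactly the concatenations of between 1 and $\ell_k$ pieces.

**Lemma 6.** *We have $T\setminus B_i\subseteq\mathcal L(e_{k,i})\subseteq\mathcal L(e_k)$ and $|\mathcal L(e_k)|\ge\lambda|\mathcal L(e_{k,i})|$.*

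*Proof.* Every piece is a single letter or a word of $U_k^2$, which gives the second inclusion. For the first, let $w\in T\setminus B_i$.

- If $w\in\Sigma\cup\Sigma^2$, or $w\in W_j$ with $j\le k$, then $|w|\le\ell_k$. Use single letters as pieces.
- If $w\in W_j$ with $j\ge k+2$, then all its letters lie in $U_k\setminus A$. Use its pairs as pieces. There are at most $30s\le\ell_k$ of them.
- If $w\in W_{k+1}$, then it has at least $2s$ $i$-matched pairs. Use these pairs and the remaining single letters. This gives at most $\ell_{k+1}-2s=\ell_k$ pieces.

For the cardinalities, put $c=|U_k|$, so that $2s\le c\le n\le31s$. By Lemma 2, both $|A|$ and $c-|A|$ are at least $s/2$. Hence

$$2|A|(c-|A|)\ge s(c-s/2)\ge3sc/4.$$

Also $n\le sc/4$, because $c\ge128$. The number of pieces is therefore

$$z=n+c^2-2|A|(c-|A|)\le c^2-sc/2\le c^2(1-1/62).$$

Now $|\mathcal L(e_{k,i})|\le z+\dots+z^{\ell_k}\le2z^{\ell_k}$, whereas $e_k$ accepts all $c^{2\ell_k}$ words of length $2\ell_k$ over $U_k$. Since $\ell_k\ge30s$,

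$$\frac{|\mathcal L(e_{k,i})|}{|\mathcal L(e_k)|}\le2\exp(-30s/62)\le2^{-s/2}.\qquad∎$$

**Theorem 1.** *Let $S\subseteq T$ be disjoint from one of the blocks $B_1,\dots,B_M$. Then no ε-free ECsore over $\Sigma$ that accepts $T$ is $\lambda$-descriptive of $S$.*

*Proof.* Let $S\cap B_i=\varnothing$, and let $r$ be an ε-free ECsore accepting $T$. Take $k$ from Lemma 5. By Lemma 6, the RCsore $e_{k,i}$ has a finite language with $S\subseteq\mathcal L(e_{k,i})\subseteq\mathcal L(r)$ and $|\mathcal L(r)|\ge\lambda|\mathcal L(e_{k,i})|$. ∎

### 3.4 Bounding Examples, Mistakes and Memory

We use the set disjointness theorem [10,13]. Suppose that two players hold sets $X,Y\subseteq\{1,\dots,M\}$. Every randomized protocol that decides whether $X\cap Y=\varnothing$, with probability at least $2/3$ on each input, exchanges $\Omega(M)$ bits in the worst case.

**Theorem 2.** *Let $s\ge64$, $n=30s+1$, $M=\lfloor2^{s/32}\rfloor$ and $\lambda=2^{s/2}$. The following hold over $n$ letters, with words shorter than $2n$.*

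1. *Every telling set of $T$ for the ε-free RCsores, or for the ε-free ECsores, has at least $M$ words.*
2. *Every $\lambda$-refiner can be forced to make $M$ mistakes on words of the RCsore $\Sigma^{[1,60s]}$.*
3. *Every $p$-pass $\lambda$-refiner with $b$ bits satisfies $pb=\Omega(M)$. This also holds if it is randomized and succeeds with probability at least $2/3$ on each input.*

*Proof.* (1) A set of fewer than $M$ words misses a block, by Lemma 4. An expression that is descriptive in either class is $\lambda$-descriptive, because every RCsore with a smaller language is again ε-free. Now apply Theorem 1.

(2) First present $\Sigma\cup\Sigma^2$. From then on the sample is full. These words lie in no block, so some block is missed as long as fewer than $M$ further words have been presented. By Theorem 1, the current expression then rejects a word of $T$. Present that word next. All words of $T$ belong to $\mathcal L(\Sigma^{[1,60s]})$.

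(3) The first player lists $T\setminus\bigcup_{i\in X}B_i$, and the second lists $T\setminus\bigcup_{i\in Y}B_i$. By Lemma 4, the two lists together form the full sample

$$S=T\setminus\bigcup_{i\in X\cap Y}B_i.$$

The players simulate the learner on the concatenated list by sending its memory $2p-1$ times. The second player then tests whether the output accepts $T$. Suppose that the learner succeeds. If $X\cap Y=\varnothing$, then $S=T$ and the test is positive. Otherwise it is negative by Theorem 1. Hence $(2p-1)b=\Omega(M)$. ∎

*InfRCsore* makes two passes and stores an SOA and an automaton with $O(n)$ counters. This takes polynomially many bits on the samples above, and its output on them is ε-free. So, for large $n$, it misses descriptivity on some sample by a factor $2^{\Omega(n)}$. No change to its normal form or counting rules can prevent this while the memory stays polynomial and the output stays inside the SORE. Polynomially many additional passes do not help either.

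## 4 Upper Bounds

We now show that the number of examples needed does not depend on the word lengths, and that the exponential bound is close to the truth. Let $\ell\ge2$ bound the lengths of the sample words. In this section $T$ denotes an arbitrary sample.

### 4.1 Reading Counters from the Language

View an ECsore as a binary tree whose leaves are letters and whose inner nodes are disjunctions or concatenations. Each node $v$ may carry a counter $[\mathrm{lo}(v),\mathrm{up}(v)]$, in which case it is *counted*, and may also carry an option outside the counter. The *body* of $v$ is its subexpression without these two operators. Let $N_v$ be the product of the upper bounds on the path from the root to $v$, including $v$.

For letters $a,b$, possibly equal, let $\alpha_r(a,b)$ be the supremum of the lengths of prefixes of $abab\cdots$ that occur as subsequences of words of $\mathcal L(r)$. If $\mathcal L(r')\subseteq\mathcal L(r)$, then $\alpha_{r'}\le\alpha_r$ in every entry.

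**Lemma 7.** *Let $v$ be the lowest common ancestor of $a$ and $b$ in $r$. If $v$ is a leaf or a disjunction, then $\alpha_r(a,b)=N_v$. If $v$ is a concatenation with $a$ on the left, then $\alpha_r(a,b)=2N_v$ and $\alpha_r(b,a)=2N_v-1$.*

*Proof.* A derivation uses the body of $v$ at most $N_v$ times, and these uses produce all occurrences of $a$ and $b$. Conversely, there are derivations with $N_v$ uses, or with arbitrarily many if $N_v=\infty$, and each use can produce any word of the body.

At a leaf, each use produces one $a$. At a disjunction, a use can produce either letter but not both. At a concatenation, a use can produce both, but every $a$ precedes every $b$. The three values follow. ∎

### 4.2 Full Samples

We build an expression from the top down. Unfinished parts are *holes* $C^+$ with $C\subseteq\Sigma$. Start with the single hole $\Sigma^+$ and with $S=\Sigma$, and repeat the following steps.

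1. Choose a hole $C^+$. If $C=\{a\}$, its only *$q$-expansion* is $a^{[1,q]}$. Otherwise its $q$-expansions are the expressions $(X^+|Y^+)^{[1,q]}$, where $\{X,Y\}$ partitions $C$ into non-empty sets.
2. Find the least $q\ge1$ for which replacing the hole by some $q$-expansion preserves acceptance of $T$. Such a $q\le\ell$ exists.
3. If $q\ge2$, then for each $(q-1)$-expansion add to $S$ a word of $T$ that would be rejected after that replacement.
4. Replace the hole by a successful $q$-expansion.

After $2n-1$ rounds no hole remains, and we obtain a plain expression $g$.

**Theorem 3.** *For a full sample $T$, we have $|S|<2^n+n$, and the ε-free RCsore $g$ is ECsore-descriptive of both $S$ and $T$. The expression $g$ can be found in $2n-1$ passes with $O(2^n\log\ell)$ bits.*

*Proof.* A hole with $c$ letters and its descendants add at most $2^c-1$ words. This is clear for $c=1$. For $c>1$ and $|X|=x$, it follows by induction from

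$$(2^{c-1}-1)+(2^x-1)+(2^{c-x}-1)\le2^c-1.$$

To find $g$, omit step 3 and use one pass per round. For each partition, store the least $q$ that works for the words read so far.

Let $r$ be an ECsore with $S\subseteq\mathcal L(r)\subseteq\mathcal L(g)$. By Lemma 1 it is plain. We claim that, after each round, $r$ is obtained from the current expression by filling every hole $C^+$ with a plain expression whose alphabet is $C$. Here disjunctions may be reordered and regrouped. The claim holds initially.

Consider a round that expands $C^+$ with bound $q$, and let $N$ be the product of the upper bounds above the hole. In $r$, the hole is filled by $a^{[1,q']}$, or by an expression $(r_1|\cdots|r_t)^{[1,q']}$ of the form (1). The language of this filling is contained in that of a $q'$-expansion; in the second case, separate the letters of $r_1$ from the rest. Since $r$ accepts the words added in step 3, we get $q'\ge q$.

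If $C=\{a\}$, Lemma 7 gives $Nq'=\alpha_r(a,a)\le\alpha_g(a,a)=Nq$, so $q'=q$.

Otherwise let $\{X,Y\}$ be the chosen partition, and take any $x\in X$ and $y\in Y$. Then $\alpha_g(x,y)=Nq$. The value $\alpha_r(x,y)$ is $Nq'$ if $x$ and $y$ lie in different $r_j$, and at least $2Nq'$ if they lie in the same one. Hence $q'=q$, and no $r_j$ meets both $X$ and $Y$. Grouping the $r_j$ into those over $X$ and those over $Y$ proves the claim for this round.

At the end, $\mathcal L(r)=\mathcal L(g)$. So $g$ is descriptive of $S$. It accepts $T$, so it is also descriptive of $T$. ∎

### 4.3 Arbitrary Samples

The *shape* of an ECsore is obtained by erasing the numbers in its counters. Over $n$ letters there are $n^{O(n)}$ shapes. Call a class *shape-defined* if it consists of all ECsores whose shapes lie in a given set. Whether a subexpression accepts ε depends only on its shape. So the ECsores, the RCsores and their ε-free subclasses are shape-defined.

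Fix a shape-defined class $\mathcal D$, and a sample that uses every letter of $\Sigma$ and is accepted by some member of $\mathcal D$. Fix also a linear order $\prec$ on the subsets of $\Sigma$ in which smaller sets come first.

For each shape of $\mathcal D$, and each ordering of its counted nodes that puts ancestors first, construct a *candidate* as follows.

1. Set all counters to $[1,\infty]$. Discard the shape if this expression does not accept the sample.
2. In the chosen ordering, give each upper bound the least value, at least 2, that preserves acceptance.
3. In the order $\prec$ of the nodes' alphabets, give each lower bound the greatest value, at most the upper bound, that preserves acceptance.

Widening a counter never removes words. So step 2 finds the lexicographically least feasible vector of upper bounds. Step 3 finds the lexicographically greatest feasible vector of lower bounds for it. All these bounds are at most $\ell$.

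**Lemma 8.** *Some candidate is $\mathcal D$-descriptive of the sample, and one can be selected from the list of candidates alone.*

*Proof.* Let $\mathcal H$ be the set of members of $\mathcal D$ that accept the sample. Let $\Phi(r)$ list the $n^2$ values of $\alpha_r$ in non-decreasing order. Such lists are well-ordered lexicographically. Call $r\in\mathcal H$ *optimal* if $\Phi(r)$ is least. An optimal expression has finite upper bounds, since otherwise replacing every $\infty$ by a large integer would decrease $\Phi$.

*Upper bounds.* Let $r$ be optimal. A pair $(a,b)$ is *owned* by the first counted node, if there is one, on the path from the lowest common ancestor of $a$ and $b$ to the root. Every counted node owns a pair. By Lemma 7, a pair owned by $v$ has value $N_v$, $2N_v-1$ or $2N_v$, and the shape determines which. The shape also determines the values of unowned pairs.

Let $\mu_v$ be the least value of a pair owned by $v$. If $u$ is a counted proper ancestor of a counted node $v$, then $\mu_u\le2N_u\le N_v\le\mu_v$. We can therefore order the counted nodes by non-decreasing $\mu$ with ancestors first.

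Let $r^*$ be the candidate for this ordering and the shape of $r$. Suppose that the upper bounds of $r$ and $r^*$ differ, first at $v$. Then $N_v$ is smaller in $r^*$, and $N_u$ is unchanged for every earlier $u$. So every pair with value below $\mu_v$ in $r$ keeps its value in $r^*$, and at least one further pair gets a value below $\mu_v$. This gives $\Phi(r^*)<\Phi(r)$, a contradiction. Hence $r$ and $r^*$ have the same upper bounds.

*Alphabets of counted nodes.* Fix the matrix $\alpha$ of any optimal expression, and let $\mathcal H_\alpha=\{r\in\mathcal H\mid\alpha_r=\alpha\}$. This set is finite. By Lemma 7, the product $N(a,b)$ at the lowest common ancestor of $a$ and $b$ can be read from $\alpha$. It is $\alpha(a,b)$ if $\alpha(a,b)=\alpha(b,a)$, and half the larger value otherwise.

For $\tau\ge2$, the topmost nodes with $N_v\ge\tau$ are counted. Their alphabets are the classes of the partial equivalence relation $N(a,b)\ge\tau$. Every counted node $v$ arises in this way, with $\tau=N_v$. So all members of $\mathcal H_\alpha$ have the same alphabets $C_1\prec\dots\prec C_m$ of counted nodes.

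*Lower bounds.* For $r\in\mathcal H_\alpha$, let $\beta_j(r)$ be the least length of a maximal non-empty factor over $C_j$ in a word of $\mathcal L(r)$. It cannot decrease when the language shrinks.

Let $v$ be the node with alphabet $C_j$, and let $w$ be a shortest non-empty word of the subexpression at $v$, including its counter. We show that $\beta_j(r)=|w|$. Every maximal factor over $C_j$ is a concatenation of words of this subexpression, so $\beta_j(r)\ge|w|$. The converse is clear at the root. Otherwise take a derivation that uses the body of the parent of $v$. If the parent is a disjunction, let one use produce $w$ and let all other uses choose the sibling. If it is a concatenation, let every use produce $w$ from $v$ and a non-empty word from the sibling. In both cases $w$ is a maximal factor.

Let $d_v$ be the length of a shortest non-empty word of the body of $v$. It depends only on the shape and the lower bounds strictly below $v$. If the body is ε-free, then $\beta_j(r)=\mathrm{lo}(v)\,d_v$. Otherwise $\beta_j(r)=d_v$, and $\mathrm{lo}(v)$ does not affect the language.

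Let $\mathcal H'$ consist of the members of $\mathcal H_\alpha$ with lexicographically greatest $(\beta_1,\dots,\beta_m)$. Take $r\in\mathcal H'$, and set $\mathrm{lo}(v)=\mathrm{up}(v)$ wherever the body accepts ε. Let $r^*$ be a candidate with the same shape and upper bounds, as found above. Then $r^*\in\mathcal H_\alpha$.

Suppose that the lower bounds of $r$ and $r^*$ differ, first at the node with alphabet $C_j$. The bound in $r^*$ is larger, so the body there is ε-free. Then $r^*$ has the same $\beta_1,\dots,\beta_{j-1}$ as $r$ and a larger $\beta_j$, a contradiction. Thus every member of $\mathcal H'$ is equivalent to a candidate.

*Selection.* Let $r\in\mathcal H'$ and $r'\in\mathcal H$ satisfy $\mathcal L(r')\subseteq\mathcal L(r)$. Monotonicity of $\alpha$ and optimality of $r$ give $r'\in\mathcal H_\alpha$. Monotonicity of the $\beta_j$ then gives $r'\in\mathcal H'$. So every inclusion-minimal member of $\mathcal H'$ is $\mathcal D$-descriptive. To find one, take a candidate with least $\Phi$, keep the candidates with the same $\alpha$, keep among these the ones with greatest $\beta$, and choose one with an inclusion-minimal language. ∎

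**Theorem 4.** *Let $\mathcal D$ be shape-defined, and let $T$ be a sample that uses $n$ letters and is accepted by some member of $\mathcal D$. Then $T$ has a telling set for $\mathcal D$ with $n^{O(n)}$ words. A $\mathcal D$-descriptive expression of $T$ can be found in $4n-2$ passes with $n^{O(n)}\log\ell$ bits.*

*Proof.* A shape has at most $2n-1$ counted nodes. So there are $n^{O(n)}$ pairs of a shape and an ordering, and each has at most $4n-2$ bounds to set. Given the earlier bounds, the next one is a maximum or a minimum over the sample words, and takes one pass. Treat all pairs in parallel, carry out step 1 during the first pass, and apply Lemma 8.

For the telling set $S$, take the following words of $T$:

- for each letter, a word containing it;
- for each discarded shape, a word rejected in step 1;
- for each bound set in step 2 or 3, a word that would be rejected if the bound were tightened by one at that moment, provided the tighter value is allowed.

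These are $n^{O(n)}$ words. By induction over the steps, $S$ and $T$ have the same candidates. By Lemma 8, one candidate is descriptive of $S$, and every candidate accepts $T$. ∎

## 5 Conclusion

A descriptive SORE is determined by quadratically many examples, but refining it to a descriptive expression with counting can require exponentially many. For ε-free RCsores and full samples over at most $n$ letters, the worst-case size of a smallest telling set is $2^{\Theta(n)}$. The same construction gives exponential bounds on mistakes and on multi-pass memory. It uses only disjunctions and two nested levels of counters, so the restriction from ECsores to RCsores does not avoid it.

The lower bounds have three limits. They concern exact coverage and adversarially ordered examples, and do not exclude high average recall from a small random sample. The samples in the memory bound are exponentially large, so no lower bound on running time in terms of the sample size follows. Finally, we do not know whether the bounds extend to learners that may leave the descriptive SORE by accepting ε on a full sample. We also leave open the gap between $2^{\Omega(n)}$ and $n^{O(n)}$ for ε-free RCsores on arbitrary ε-free samples.
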